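# A SHARP SADDLE POINT THRESHOLD FOR LINE SEARCH MULTIGRID WITH GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search multigrid method of Wen and Goldfarb has a first-order convergence guarantee. We ask how far this can be strengthened to a second-order guarantee for almost every starting point. We consider two levels, with gradient steps of fixed size $\alpha$ on the fine level and Newton steps on the coarse level. The analysis takes place near a nonzero saddle point at which the coarse Hessian is positive definite and the line searches accept unit steps with a margin. Let $D$ be the product of $1+\alpha|\lambda|$ over the negative Hessian eigenvalues $\lambda$. Let $\theta_\nu>1$ solve $\theta^\nu=\theta^{\nu-1}+1$, where $\nu$ is the number of fine steps that the method requires between nearby coarse corrections. If $D>\theta_\nu$, almost every run started near the saddle leaves its neighborhood. Conversely, every negative spectrum with $D<\theta_\nu$ occurs at a saddle that attracts an open set. This holds for a quadratic objective with exact Galerkin corrections and standard interpolation on any sufficiently fine grid, and it persists under small perturbations. In an explicit example with four variables, more than 40% of all starting directions lead to the saddle.

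**Key words.** nonconvex optimization, multigrid/multilevel method, line search, strict saddle point, data-rate theorem

**AMS subject classifications.** 65K05, 65N55, 90C26, 37N40

## 1. Introduction.

Multigrid methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

combine *direct* steps, computed from $f$, with *recursive* steps, computed from a coarse model. Building on the framework of Nash [12], Wen and Goldfarb [16] gave a line search method of this type and proved that its gradients tend to zero on nonconvex problems. The method has no fixed cycle. It recurses when the restricted gradient is a large enough fraction of the full gradient. This test comes from the trust region method of Gratton, Sartenaer, and Toint [5] and also appears in later methods [1, 6]. A further rule in [16] inserts a fixed number of direct steps between recursive steps that start at nearby points.

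Less is known about the kind of critical point that is reached. Second-order properties of multilevel trust region methods that use curvature information are studied in [4], and escape from saddle points by a multilevel Newton method is examined numerically in [15]. On a single level, gradient descent and cyclic coordinate descent with small steps avoid strict saddles from almost every starting point [7]. Related results cover predetermined variable step sizes [10], random coordinate selection [2], and a line search modified so that its step sizes stabilize [9]. Muşat and Boumal [9, section 7] point out that algorithms with more complex conditional logic lie outside this theory. Avoidance is known to fail in the presence of constraints [13], and when a singular iteration map sends an open set onto a saddle [9, Remark 6].

In this paper we show that the multigrid switching test is itself a cause of failure, and we find the threshold at which the failure stops. We treat the two-level method with direct direction $-\alpha\nabla f$ and Newton steps on the coarse level. The critical points considered are *regular*: they are nonzero, the coarse Hessian is positive definite, and unit steps are accepted with a margin (Definition 2.1). If $\lambda_1,\dots,\lambda_p$ are the negative eigenvalues of the Hessian, with multiplicity, put

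$$D=\prod_{i=1}^p(1-\alpha\lambda_i). \tag{1.2}$$

Let $\nu$ be the number of inserted direct steps, called $\mathrm K_d$ in [16], and let $\theta_\nu\in(1,2]$ solve

$$\theta^\nu=\theta^{\nu-1}+1. \tag{1.3}$$

A regular saddle with $D>\theta_\nu$ is avoided locally by almost every run. It is avoided globally if the problem is quadratic or if the step maps are nonsingular almost everywhere (Theorem 3.3). Our main result, Theorem 3.8, is the converse. For *every* list of negative eigenvalues with $D<\theta_\nu$, and for the usual interpolation operators on every sufficiently fine grid, we construct a quadratic problem whose saddle has those negative eigenvalues and attracts an open set. For the value $\nu=5$ used in [16], $\theta_5=1.3247\ldots$. Thus, with $\alpha=1/L$ and $L$ the norm of the Hessian, the method can converge with positive probability to a saddle with an eigenvalue $-0.32L$. On quadratic problems it cannot do so if there is an eigenvalue $-0.33L$.

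The threshold has the form of the data-rate theorem of control theory [3, 11, 14], which says that a stabilizing controller needs information at a rate at least the logarithm of the unstable determinant. We borrow from that literature the volume count behind Theorem 3.3 and the idea of quantizing each unstable coordinate. Monotone indefinite quadratic forms are a standard tool in dynamics [17], and run-length constraints and markers are standard in coding [8]. In those results, however, the controller can be designed freely. Here the switching test, the interpolation, and both steps are prescribed, and only a symmetric Hessian can be chosen. Our contribution is to show that this is enough. The eigenvectors of positive curvature can serve as the memory of a nearly optimal controller, and the multigrid test can serve as its sensor.

Section 2 describes the method and its local behavior. Avoidance above the threshold is proved in section 3.1, and attraction below it in section 3.2. Section 4 treats additional levels, positive tolerances, and remedies. Section 5 gives the example with four variables.

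Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and a null set is a set of Lebesgue measure zero. A saddle is a critical point whose Hessian has a negative eigenvalue. A word is a finite string of zeros and ones. We write $|v|$ for the length of a word $v$, $\emptyset$ for the empty word, and $0^\ell$ for $\ell$ consecutive zeros.

## 2. The line search multigrid method.

### 2.1. The two-level algorithm.

Let $f\in C^2(\mathbb R^n)$ and $f_c\in C^3(\mathbb R^{n_c})$ be the fine and coarse objectives. The prolongation $P\in\mathbb R^{n\times n_c}$ has full column rank, and the restriction is $R=P^\top$. The coarse model at $x$ is

$$\psi(z)=f_c(z)-\big(\nabla f_c(Rx)-R\nabla f(x)\big)^\top z .$$

Fix $\alpha>0$, $0<\kappa<\min(1,\|R\|)$, $\epsilon_x\in(0,1)$, integers $K>\nu\ge1$, and line search parameters with $0<\rho_1<\frac12$ and $1-\rho_1\le\rho_2<1$.

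Every line search backtracks from the unit step until the Armijo condition with parameter $\rho_1$ holds. On the coarse level, the new point $z$ must also satisfy the condition introduced in [16, (2.13)],

$$\psi(z)>\psi(z_0)+\rho_2\nabla\psi(z_0)^\top(z-z_0),\qquad z_0=Rx. \tag{2.1}$$

With our choice of direct directions, Algorithm 1 of [16] takes the following form.

**Algorithm 1.** Given $x_0$ and tolerances $\epsilon,\epsilon_c\ge0$, repeat for $k=0,1,\dots$, with $g_k=\nabla f(x_k)$.

1. Stop if $\|g_k\|\le\epsilon$.
2. Choose the direct direction $d_k=-\alpha g_k$ if any of the following holds:
   - (a) $\|Rg_k\|<\kappa\|g_k\|$;
   - (b) $\|Rg_k\|<\epsilon$;
   - (c) there has been a recursive step, the latest one started at a point $\tilde x$ with $\|x_k-\tilde x\|<\epsilon_x\|\tilde x\|$, and fewer than $\nu$ direct steps have followed it.
3. Otherwise, apply $K$ Newton iterations with line search to $\psi$, starting from $z_0=Rx_k$ and stopping early if $\|\nabla\psi\|\le\epsilon_c$. If $z$ is the result, choose the recursive direction $d_k=P(z-z_0)$.
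4. Obtain $x_{k+1}$ by a line search along $d_k$.

Where $\nabla^2f_c$ is not positive definite, any descent direction may replace the Newton direction. Unless stated otherwise we take $\epsilon=\epsilon_c=0$, and a run that stops is continued by direct steps of length zero.

### 2.2. Behavior near a critical point.

DEFINITION 2.1. *Let $x^*$ be a critical point of $f$, and put $A=\nabla^2f(x^*)$ and $B=\nabla^2f_c(Rx^*)$. We call $x^*$ regular if*

$$x^*\ne0,\qquad B\succ0,\qquad \alpha A\prec2(1-\rho_1)I,\qquad RAP\prec2(1-\rho_1)B. \tag{2.2}$$

The origin is excluded because rule (c) uses a relative distance. The matrix $A$ may be singular.

LEMMA 2.2. *On a sufficiently small neighborhood of a regular critical point $x^*$, the direct and recursive steps are given by $C^1$ maps $S$ and $C$ that fix $x^*$ and satisfy*

$$S'(x^*)=I-\alpha A,\qquad C'(x^*)=I-PB^{-1}RA. \tag{2.3}$$

*While the iterates stay in this neighborhood, each recursive step is followed by at least $\nu$ direct steps.*

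*Proof.* Put $g=\nabla f(x)$ and $r=Rg$. The Newton iterates $z_1,\dots,z_K$ with unit steps are $C^1$ functions of $x$, and $z_i-z_0=-B^{-1}r+o(\|r\|)$ as $x\to x^*$. For each Newton step, and also for each cumulative step $z_i-z_0$, the decrease of $\psi$ is $\frac12+o(1)$ times the decrease predicted by linearization. Since $\rho_1<\frac12<\rho_2$, both coarse line search conditions hold.

For $d=P(z_K-z_0)$ we have

$$f(x+d)-f(x)-\rho_1g^\top d=\tfrac12r^\top B^{-1}\big(RAP-2(1-\rho_1)B\big)B^{-1}r+o(\|r\|^2).$$

Hence the unit step is accepted on the fine level. The same expansion for $d=-\alpha g$, with the third condition in (2.2), shows that the unit direct step is accepted. This gives (2.3). Finally, since $x^*\neq0$, any two points near $x^*$ satisfy the distance inequality in rule (c). □

We group the steps into *blocks* $\Phi_0=S$ and $\Phi_1=S\circ C$. The sequence $w_0w_1\cdots$ of block types is the *itinerary* of the run. A word or sequence is *admissible* if the positions of any two ones differ by at least $\nu$. By Lemma 2.2, a run that stays near $x^*$ has an admissible itinerary.

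The number $N_k$ of admissible words of length $k$ satisfies $N_k=N_{k-1}+N_{k-\nu}$, with $N_k=1$ for $k\le0$. By induction,

$$\theta_\nu^k\le N_k\le\theta_\nu^{k+\nu}\qquad(k\ge1-\nu). \tag{2.4}$$

By a *quadratic problem* we shall mean

$$f(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad f_c(z)=f(Pz), \tag{2.5}$$

where $x^*\ne0$, $A$ is symmetric and nonsingular, $\alpha\|A\|\le1$, and $RAP\succ0$. Then $x^*$ is regular and the expansions above are exact. The maps $S$ and $C$ are therefore affine and describe the steps everywhere. The map $C$ is the exact Galerkin correction, so $R\nabla f(C(x))=0$, and every recursive step is followed by a direct step.

## 3. Convergence analysis.

Throughout this section we write $\beta_i=1-\alpha\lambda_i>1$ and $\Lambda=\operatorname{diag}(\beta_1,\dots,\beta_p)$, so that $D=\det\Lambda$.

### 3.1. Saddle points above the threshold.

We first show that each block expands volumes in the directions of negative curvature by a factor of nearly $D$ or more. For coordinates $(u,y)\in\mathbb R^{n-p}\times\mathbb R^p$, put

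$$J=\operatorname{diag}(-I,I_p),\qquad \mathcal K_\vartheta=\{(u,y):y\ne0,\ \|u\|\le\vartheta\|y\|\}.$$

For an $n\times p$ matrix $X$ with $X^\top JX\succ0$, put $\operatorname{vol}(X)=\det(X^\top JX)^{1/2}$.

LEMMA 3.1. *Let $x^*$ be a regular saddle and let $0<D'<D$. There are affine coordinates $(u,y)$ centered at $x^*$, a number $\vartheta\in(0,1)$, and a bounded open convex neighborhood $U$ of $x^*$ with the following property. For $s\in\{0,1\}$, every matrix $M$ in the closed convex hull of $\{\Phi_s'(x):x\in U\}$ maps $\mathcal K_\vartheta$ into itself, and*

$$\operatorname{vol}(MX)\ge D'\operatorname{vol}(X) \tag{3.1}$$

*whenever $X$ maps $\mathbb R^p\setminus\{0\}$ into $\mathcal K_\vartheta$.*

*Proof.* 1. Take an orthonormal eigenbasis of $A$. Multiply the coordinate belonging to an eigenvalue $\lambda\ne0$ by $\sqrt{|\lambda|}$, and multiply the kernel coordinates by a number $\tau>0$. Let $y$ collect the coordinates with $\lambda<0$. Then $S'(x^*)$ is $\bar S=\operatorname{diag}(S_u,\Lambda)$, where $S_u$ is diagonal and $\|S_u\|\le1$.

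In the original coordinates, (2.2) and (2.3) give

$$C'(x^*)^\top AC'(x^*)=A-APB^{-1}(2B-RAP)B^{-1}RA\preceq A. \tag{3.2}$$

Moreover, $C'(x^*)$ fixes $\ker A$ pointwise. Hence, as $\tau\to0$, its matrix in the new coordinates tends to a matrix $\bar C$ that is block diagonal with respect to $\operatorname{range}A\oplus\ker A$ and is the identity on the kernel. By (3.2), $\bar C^\top J\bar C\succeq J$.

2. Choose $\vartheta$ with $1/\min_i\beta_i<\vartheta<1$. The matrix $\bar C$ preserves the cone $\|u\|<\|y\|$ and does not decrease $\operatorname{vol}$. The matrix $\bar S$ maps this cone into the interior of $\mathcal K_\vartheta$. For $X=\binom ZI$ with $\|Z\|<1$,

$$\operatorname{vol}(\bar SX)^2\ge\det(\Lambda^2-Z^\top Z)=D^2\det(I-Z\Lambda^{-2}Z^\top)\ge D^2\det(I-ZZ^\top)=D^2\operatorname{vol}(X)^2.$$

The ratio $\operatorname{vol}(MX)/\operatorname{vol}(X)$ depends on $X$ only through its range. Thus $\bar S$ and $\bar S\bar C$ map $\mathcal K_\vartheta$ into its interior and satisfy (3.1) with $D$ in place of $D'$.

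3. The unit vectors of $\mathcal K_\vartheta$ form a compact set, and so do the matrices $Z$ with $\|Z\|\le\vartheta$. The conclusions therefore hold for all $M$ in small closed balls around $\bar S$ and $\bar S\bar C$. These balls do not depend on $\tau$. Choose $\tau$ and then $U$ so small that $\Phi_0'$ and $\Phi_1'$ take their values in the respective balls. □

LEMMA 3.2. *Let $x^*$ be a regular saddle and let $1\le\theta<D$. There is a neighborhood $U$ of $x^*$ with the following property. Let $\mathcal W$ be a set of binary sequences with $O(\theta^k)$ distinct prefixes of length $k$. Then the set*

$$\mathcal Z(\mathcal W)=\{x\in U:\text{for some }w\in\mathcal W,\ \ \Phi_{w_k}\circ\cdots\circ\Phi_{w_0}(x)\in U\text{ for all }k\}$$

*is null.*

*Proof.* Apply Lemma 3.1 with $\theta<D'<D$. Fix a word of length $k$, and let $\Phi$ be the corresponding composition of blocks. Let $\Omega$ be the open set of points that lie in $U$ together with their $k$ successive images. For fixed $u$, consider on the slice $\Omega_u=\{y:(u,y)\in\Omega\}$ the map $\phi$ that sends $y$ to the $y$-component of $\Phi(u,y)$.

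The difference of two distinct points of the slice lies in $\mathcal K_\vartheta$. By the integral mean value formula and Lemma 3.1, so do the differences of their successive images. Hence $\phi$ is injective. Also,

$$|\det\phi'(y)|\ge\operatorname{vol}\Big(\Phi'(u,y)\tbinom0I\Big)\ge(D')^k.$$

The image of $\phi$ lies in a fixed bounded set. By the change of variables formula and Fubini's theorem, $\Omega$ has measure $O((D')^{-k})$, uniformly in the word. So $\mathcal Z(\mathcal W)$ has outer measure $O((\theta/D')^k)$ for every $k$. □

THEOREM 3.3. *The following statements hold for Algorithm 1.*

1. *Every regular saddle with $D>\theta_\nu$ has a neighborhood $U$ such that the starting points whose iterates all lie in $U$ form a null set.*
2. *For a quadratic problem with $D>\theta_\nu$, the starting points whose iterates converge to $x^*$ form a null set.*
3. *Suppose that every fine-level step is given by a member of a fixed countable family of $C^1$ maps whose Jacobians are nonsingular almost everywhere. Then the starting points whose iterates converge to some regular saddle with $D>\theta_\nu$ form a null set.*

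*Proof.* 1. Apply Lemma 3.2 to the admissible sequences, using (2.4) and Lemma 2.2. The argument shows more generally that any run which eventually stays in $U$ has an iterate in the null set $\mathcal Z(\mathcal W)$.

2. Let $\mathcal W_j$ be the set of sequences that are admissible from position $j$ on. It has $O(\theta_\nu^k)$ prefixes of length $k$. A run converging to $x^*$ is bounded, and its itinerary lies in some $\mathcal W_j$. The blocks are linear in $x-x^*$, so $x^*+(x_0-x^*)/i\in\mathcal Z(\mathcal W_j)$ for some positive integer $i$. Thus $x_0$ lies in a countable union of null sets.

3. We argue as in [7, 9]. Countably many of the neighborhoods in part 1 cover all the saddles in question. A run converging to one of these saddles therefore meets a fixed null set. By the inverse function theorem, preimages of null sets under the step maps are null. There are only countably many finite compositions of these maps. □

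The hypothesis of part 3 holds, for example, if $f_c$ is quadratic with Hessian $B\succ0$, and $\alpha\nabla^2f\prec I$ and $R\nabla^2f\,P\prec B$ everywhere.

### 3.2. Saddle points below the threshold.

We now fix negative numbers $\lambda_1,\dots,\lambda_p$ with $D<\theta_\nu$. Multiplying $f$ and $f_c$ by $\alpha$, we may take $\alpha=1$ in the proofs. The prolongation is taken from a sequence of the following kind, and "sufficiently fine" means sufficiently far along that sequence.

*Assumption* 3.4. There are constants $a,b$ with $\kappa^2<a<b$ such that, along the sequence, the number of eigenvalues of $PR$ in each of the sets $\{0\}$, $(0,a]$, and $[b,\infty)$ tends to infinity.

For linear interpolation in one dimension with Dirichlet boundary conditions, $RP$ has the eigenvalues $\frac32+\frac12\cos\frac{i\pi}{n_c+1}$, $1\le i\le n_c$. The nine-point prolongation used in [16] is the Kronecker square of this operator. Both satisfy Assumption 3.4 for every $\kappa<1$, with $a=\frac54$ and $b=\frac74$.

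The construction has three stages. We design a controller for the unstable system $y\mapsto\Lambda y$. We then encode it in two triangular matrices and a quadratic form. Finally, we approximate these by a multigrid iteration.

**The controller.** Let $\mathcal B$ be the set of words of length $\ell$ of the form $10^{\nu-1}v0^{\nu-1}$, with $v$ admissible. By (2.4), $|\mathcal B|\ge\theta_\nu^{\ell-2\nu+1}$. Fix $\ell\ge2\nu$ so large that $|\mathcal B|>D^\ell$. There are positive integers $r_1,\dots,r_p$ such that

$$|\mathcal B|^{r_i}\ge2\beta_i^T\quad(1\le i\le p),\qquad\text{where } T=\ell(r_1+\dots+r_p)+\ell+1. \tag{3.3}$$

Indeed, for $r_i=\lceil t\log\beta_i\rceil$ we have $T=t\ell\log D+O(1)$, so (3.3) holds for large $t$.

A *frame* is a word $c_1\cdots c_p10^\ell$, where $c_i\in\mathcal B^{r_i}$ is a concatenation of $r_i$ words from $\mathcal B$. A frame has length $T$, and any concatenation of frames is admissible. Let $\mathcal V$ be the set of proper prefixes of frames, including $\emptyset$.

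The word $c_i$ will record the position of the $i$th coordinate of $y$, and the last one in the frame will trigger a correction. For each $i$, divide $[-1,1]$ into $|\mathcal B|^{r_i}$ equal intervals. Label them from left to right by the words of $\mathcal B^{r_i}$ in lexicographic order, and let $m_i(c_i)$ be the midpoint of the interval labeled $c_i$.

For $v\in\mathcal V$, define an affine function $\varphi_v$ on $\mathbb R^p$ as follows.

- If only $v1$ is a prefix of a frame, put $\varphi_v=1$. If only $v0$ is, put $\varphi_v=-1$.
- Otherwise $v=c_1\cdots c_{i-1}v'$, where $v'$ is a proper prefix of a word in $\mathcal B^{r_i}$. The intervals whose labels begin with $v'0$ lie immediately to the left of those whose labels begin with $v'1$. Let $t_v$ be the point where the two groups meet, and put $\varphi_v(y)=\beta_i^{-|v|}y^{(i)}-t_v$.

Put $\xi_v=-\Lambda^{|v|}(m_1(c_1),\dots,m_p(c_p))^\top$ if $v=c_1\cdots c_p$, and $\xi_v=0$ for all other $v\in\mathcal V$.

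Given symbols $w_0,w_1,\dots$, let $v_k$ consist of the last $(k\bmod T)$ symbols of $w_0\cdots w_{k-1}$. Put $\bar\beta=\max_i\beta_i$ and $\eta_0=\bar\beta^{-T}/(4T+2)$. Allowing errors of size $\eta_0$, the controlled system is

$$w_k=\begin{cases}1&\text{if }\varphi_{v_k}(y_k)>\eta_0,\\0&\text{if }\varphi_{v_k}(y_k)<-\eta_0,\end{cases}\qquad\|y_{k+1}-\Lambda(y_k+w_k\xi_{v_k})\|_\infty\le\eta_0. \tag{3.4}$$

Either symbol is allowed when $|\varphi_{v_k}(y_k)|\le\eta_0$.

LEMMA 3.5. *Suppose that $\|y_0\|_\infty\le1$ and that (3.4) holds for all indices less than $k$. Then $w_0\cdots w_{k-1}$ is a concatenation of frames followed by $v_k\in\mathcal V$, and $\|y_k\|_\infty\le3\bar\beta^T$.*

*Proof.* Since $\eta_0<1$, the rule (3.4) extends a proper prefix of a frame only to a prefix of a frame. This proves the first claim. For the second, it suffices to treat $k\le T$ and to show that $\|y_T\|_\infty\le1$.

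Before the correction, $\beta_i^{-k}y_k^{(i)}$ is within $T\eta_0$ of $y_0^{(i)}$. After the correction, it is within $T\eta_0$ of $y_0^{(i)}-m_i(c_i)$. This gives the bound $3\bar\beta^T$.

Consider the left endpoint of the interval labeled $c_i$. Unless it is $-1$, it equals $t_v$ for $v=c_1\cdots c_{i-1}v'$, where $v'$ is the longest common prefix of $c_i$ and the label of its left neighbor. The symbol chosen after $v$ was $1$, so $y_0^{(i)}\ge t_v-(T+1)\eta_0$. The right endpoint is treated in the same way. Hence $y_0^{(i)}$ is within $(T+1)\eta_0$ of the interval, and (3.3) gives

$$|y_T^{(i)}|\le\beta_i^T\big(|\mathcal B|^{-r_i}+(2T+1)\eta_0\big)\le1.\qquad\square$$

The controller needs only a bounded part of the past. Call $0^\ell w_0\cdots w_{k-1}$ the *history* at time $k$. Every word of $\mathcal B$ begins with a one, so $0^\ell$ occurs in the history only at its beginning and at the ends of frames. Consequently,

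$$v_k\text{ is the only }v\in\mathcal V\text{ for which }0^\ell v\text{ is a suffix of the history.} \tag{3.5}$$

**A triangular encoding.** Let $X\in\mathbb R^m$ consist of $y\in\mathbb R^p$ and of two coordinates $u_v,u_v'$ for each word $v$ with $|v|\le\ell+T$. Assign to these coordinates the heights

$$h(u_v)=2|v|,\qquad h(u_v')=2|v|+1,\qquad h(y^{(i)})=\bar h:=2(\ell+T)+2.$$

Call a matrix *graded* if its off-diagonal entry $(i,j)$ vanishes unless $h(i)>h(j)$. Sums, products, and inverses of graded matrices are graded, and their diagonals are computed entrywise.

Put $c=(a+b)/2$. For small $\omega\ge0$, attach to each coordinate $j$ the following numbers.

| coordinate $j$ | $\sigma_j$ | $\mu_j$ |
|---|---|---|
| $u_\emptyset$ | $1-\omega$ | $\kappa^2/c$ |
| all other $u_v$ and all $u_v'$ | $0$ | $\kappa^2/c$ |
| $y^{(i)}$ | $\beta_i$ | $\omega$ |

Put $\gamma_j=(1-\mu_j)/(1-\sigma_j\mu_j)$. Define two graded matrices by the simultaneous assignments

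$$\Gamma_\omega:\quad u_v\leftarrow\gamma_{u_v}u_v,\qquad u_v'\leftarrow\gamma_{u_v'}u_v'+u_v,\qquad y^{(i)}\leftarrow\gamma_{y^{(i)}}y^{(i)}+\sum_{v\in\mathcal V}\xi_v^{(i)}u_{0^\ell v},$$

$$\Sigma_\omega:\quad u_\emptyset\leftarrow(1-\omega)u_\emptyset,\qquad u_{v0}\leftarrow u_v-\gamma_{u_v}u_v',\qquad u_{v1}\leftarrow u_v',\qquad u_v'\leftarrow0,\qquad y\leftarrow\Lambda y.$$

Their diagonals are $(\gamma_j)$ and $(\sigma_j)$, and they are continuous in $\omega$.

Put $L_0=\Sigma_0$ and $L_1=\Sigma_0\Gamma_0$. At $\omega=0$ we have $\gamma_{u_\emptyset}=\gamma_{y^{(i)}}=1$. Hence both matrices leave the coordinate $u_\emptyset$ unchanged. On vectors with all $u_v'=0$, the matrix $L_s$ acts by

$$u_{vs}\leftarrow u_v,\qquad u_{v\bar s}\leftarrow0,\qquad u_v'\leftarrow0,\qquad y\leftarrow\Lambda\Big(y+s\sum_{v\in\mathcal V}\xi_vu_{0^\ell v}\Big), \tag{3.6}$$

where $\bar s=1-s$. Finally, define a symmetric matrix $N$ by

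$$X^\top NX=\sum_{v\in\mathcal V}u_{0^\ell v}\,u_\emptyset\,\varphi_v(y/u_\emptyset). \tag{3.7}$$

This is a quadratic form because each $\varphi_v$ is affine. It contains no product of two $y$-coordinates.

LEMMA 3.6. *There are a nonempty open cone $\mathcal O\subset\mathbb R^m$ and positive constants $Y,\eta$ with $\eta Y\le\frac12$ such that the following holds. Suppose that $X_0\in\mathcal O$ and that, for all $j<k$,*

$$w_j=\begin{cases}1&\text{if }X_j^\top NX_j>\eta\|X_j\|^2,\\0&\text{if }X_j^\top NX_j<-\eta\|X_j\|^2,\end{cases}\qquad\|X_{j+1}-L_{w_j}X_j\|\le\eta\|X_j\|. \tag{3.8}$$

*Then $w_0\cdots w_{k-1}$ is admissible and $0<\|X_k\|\le Y|u_\emptyset(X_k)|$.*

*Proof.* 1. Write $\hat X_k=X_k/u_\emptyset(X_k)=(1,\chi_k,y_k)$, where $\chi_k$ holds the remaining $u$- and $u'$-coordinates. Define a reference vector $\bar\chi_k$ by setting $u_v=1$ when $v$ is a suffix of the history at time $k$, and all other entries to zero. By (3.6), $L_{w_k}$ maps $(1,\bar\chi_k,y)$ to a vector of the form $(1,\bar\chi_{k+1},y')$.

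The $\chi$-rows of $L_s$ do not involve $y$, and the block of $L_s$ that maps $\chi$ to $\chi$ is graded with zero diagonal. For small $\tau>0$, these two blocks therefore have norm at most $\frac12$ in the norm $\|\chi\|_*=\max_j\tau^{h(j)}|\chi^{(j)}|$.

2. For $\eta_1\in(0,1]$, let $\mathcal O$ be the cone defined by $u_\emptyset\ne0$, $\|\chi_0-\bar\chi_0\|_*<\eta_1$, and $\|y_0\|_\infty<1$. We show by induction on $k$ that $u_\emptyset(X_k)\ne0$, that $\|\chi_k-\bar\chi_k\|_*\le\eta_1$, and that (3.4) holds at all earlier indices. By Lemma 3.5, these facts imply admissibility and a bound $\|\hat X_k\|\le Y$, with $Y$ independent of $k$, $\eta_1$, and $\eta$.

Suppose they hold at $k$, that (3.8) holds at $k$, and that $\eta Y\le\frac12$. Then $u_\emptyset(X_{k+1})/u_\emptyset(X_k)$ is within $\eta Y$ of $1$, and so $\hat X_{k+1}=L_{w_k}\hat X_k+O(\eta)$. Using (3.5)–(3.7), we obtain

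$$\begin{aligned}\|\chi_{k+1}-\bar\chi_{k+1}\|_*&\le\tfrac12\eta_1+O(\eta),\\ y_{k+1}&=\Lambda(y_k+w_k\xi_{v_k})+O(\eta_1+\eta),\\ \hat X_k^\top N\hat X_k&=\varphi_{v_k}(y_k)+O(\eta_1).\end{aligned}$$

The implied constants do not depend on $k$, $\eta_1$, or $\eta$. Choose first $\eta_1$ and then $\eta$ sufficiently small. The first line is then at most $\eta_1$, and the other two lines, with (3.8), give (3.4) at index $k$. □

**Realization by a multigrid iteration.** For a quadratic problem with $\alpha=1$, the block $\Phi_s$ multiplies the gradient by $Q_s$, where

$$Q_0=I-A,\qquad Q_1=(I-A)\big(I-AP(RAP)^{-1}R\big).$$

The next lemma rests on the observation that one diagonal similarity turns suitable symmetric matrices into nearly triangular ones.

LEMMA 3.7. *Let Assumption 3.4 hold, and let $Y,\eta$ be as in Lemma 3.6. For every sufficiently fine $P$ there are a symmetric matrix $A$, an injective matrix $V\in\mathbb R^{n\times m}$, matrices $\tilde L_0,\tilde L_1,\tilde N$, and numbers $\omega\in(0,1)$ and $\varrho>0$ with the following properties, for $s=0,1$ and all $X$.*

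1. *$A$ is nonsingular, $\|A\|=1$, $RAP\succ0$, and the negative eigenvalues of $A$ are $\lambda_1,\dots,\lambda_p$.*
2. *$\operatorname{range}Q_s\subset\operatorname{range}V$, $Q_sV=V\tilde L_s$, and $\|\tilde L_s-L_s\|\le\eta/2$.*
3. *$\|RVX\|^2-\kappa^2\|VX\|^2=\varrho X^\top\tilde NX$ and $\|\tilde N-N\|\le\eta/2$.*
4. *$|u_\emptyset(\tilde L_sX)|\le(1-\omega)|u_\emptyset(X)|+\omega\|X\|/(4Y)$.*

*Proof.* 1. Fix $\omega\in(0,1/\bar\beta)$ so small that $\Sigma_\omega$ and $\Sigma_\omega\Gamma_\omega$ are within $\eta/4$ of $L_0$ and $L_1$. For every coordinate we have $0<\mu_j<1$, $\sigma_j\mu_j<1$, and $\sigma_j\ne1$. Moreover,

$$1-\gamma_j\sigma_j=\frac{1-\sigma_j}{1-\sigma_j\mu_j}\ne0,\qquad1-\gamma_j=\mu_j(1-\gamma_j\sigma_j).$$

Hence $G_\omega=(I-\Gamma_\omega\Sigma_\omega)^{-1}(I-\Gamma_\omega)$ is a graded matrix with diagonal $G_d=\operatorname{diag}(\mu_j)$. Rearranging its definition gives

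$$\Gamma_\omega=(I-G_\omega)(I-\Sigma_\omega G_\omega)^{-1}. \tag{3.9}$$

2. For $\zeta>0$, put $\Delta=\operatorname{diag}(\zeta^{h(j)})$. If $F$ is graded, with diagonal part $F_d$ and off-diagonal part $F_o$, define the symmetric matrix

$$F^\zeta=F_d+\Delta F_o\Delta^{-1}+(\Delta F_o\Delta^{-1})^\top.$$

As $\zeta\to0$,

$$F^\zeta=F_d+O(\zeta),\qquad\Delta^{-1}F^\zeta\Delta=F+\Delta^{-2}F_o^\top\Delta^2=F+O(\zeta^2). \tag{3.10}$$

Let $I_y$ be the projection onto the $y$-coordinates. Put $\varrho=\zeta^{2\bar h-1/2}$ and

$$\Sigma=\Sigma_\omega^\zeta+\sqrt\zeta\,(I-I_y),\qquad G=G_\omega^\zeta,\qquad H=cG_d+\varrho\,\Delta^{-1}N\Delta^{-1}.$$

A nonzero entry $N_{ij}$ has $h(i)+h(j)\le2\bar h-1$, so $H\to cG_d$. Also $G\to G_d$. For small $\zeta$ we therefore have

$$0\prec G\prec I,\qquad aG\preceq H\preceq bG. \tag{3.11}$$

3. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}P$. We construct $E\in\mathbb R^{n\times m}$ such that

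$$E^\top E=I,\qquad E^\top\Pi E=G,\qquad E^\top PRE=H. \tag{3.12}$$

By (3.11), $G^{-1/2}HG^{-1/2}=O\operatorname{diag}(\pi_j)O^\top$, with $O$ orthogonal and $\pi_j\in[a,b]$. For sufficiently fine $P$, choose $3m$ orthonormal eigenvectors of $PR$, with $m$ of them from each of the three sets in Assumption 3.4. Let $E_0$ contain those from the kernel.

Pair each chosen eigenvector for $(0,a]$ with one for $[b,\infty)$. In the plane of the $j$th pair, choose a unit vector whose Rayleigh quotient for $PR$ is $\pi_j$. These vectors form a matrix $E_1$ with orthonormal columns in $\operatorname{range}P$, and $E_1^\top PRE_1=\operatorname{diag}(\pi_j)$. Then

$$E=E_1O^\top G^{1/2}+E_0(I-G)^{1/2}$$

satisfies (3.12). We set

$$A=I-E\Sigma E^\top,\qquad V=E\Delta.$$

4. The matrix $\Sigma$ is block diagonal. Its $y$-block is exactly $\Lambda$. By (3.10), its other block has all eigenvalues in $(0,1)$ for small $\zeta$. So $A$ has the eigenvalues $1-\beta_i=\lambda_i$, and its remaining eigenvalues lie in $(0,1]$. Since $\beta_i\le D<2$ and $n>m$, we have $\|A\|=1$.

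Let the columns of $\hat P$ be an orthonormal basis of $\operatorname{range}P$, and put $W=\hat P^\top E$. Then $W^\top W=G$ and $\hat P^\top A\hat P=I-W\Sigma W^\top$. The nonzero eigenvalues of $W\Sigma W^\top$ are eigenvalues of $\Sigma G$, which tends to $\operatorname{diag}(\sigma_j\mu_j)\prec I$. Thus $RAP\succ0$ for small $\zeta$, and property 1 holds.

5. Since $I-A=E\Sigma E^\top$, both matrices $Q_s$ map into $\operatorname{range}E$, and $Q_0E=E\Sigma$. Using $(I-W\Sigma W^\top)^{-1}W=W(I-\Sigma G)^{-1}$, we also find

$$Q_1E=E\Sigma\big[I-(I-\Sigma)G(I-\Sigma G)^{-1}\big]=E\Sigma(I-G)(I-\Sigma G)^{-1}.$$

Hence $Q_sV=V\tilde L_s$, where

$$\tilde L_0=\Delta^{-1}\Sigma\Delta,\qquad\tilde L_1=\Delta^{-1}\Sigma(I-G)(I-\Sigma G)^{-1}\Delta.$$

By (3.9) and (3.10), these matrices tend to $\Sigma_\omega$ and $\Sigma_\omega\Gamma_\omega$ as $\zeta\to0$. This gives property 2. The two limits multiply $u_\emptyset$ by $1-\omega$ and by $(1-\omega)\gamma_{u_\emptyset}$, and $0<\gamma_{u_\emptyset}\le1$. This gives property 4.

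Finally, $c\mu_j=\kappa^2$ except on the $y$-coordinates. Therefore

$$V^\top(PR-\kappa^2I)V=\Delta(H-\kappa^2I)\Delta=\varrho\big(N+\sqrt\zeta\,(c\omega-\kappa^2)I_y\big),$$

which gives property 3 for small $\zeta$. □

We can now prove the main result.

THEOREM 3.8. *Let Assumption 3.4 hold, and let $\lambda_1,\dots,\lambda_p<0$ satisfy $\prod_i(1-\alpha\lambda_i)<\theta_\nu$. For every sufficiently fine $P$ there is a nonsingular symmetric matrix $A$ with $\alpha\|A\|=1$ and $RAP\succ0$ whose negative eigenvalues are exactly $\lambda_1,\dots,\lambda_p$, and there is a number $\delta>0$, such that the following holds. If $x^*\ne0$ is a critical point of $f$ and*

$$\|\nabla^2f(x^*)-A\|\le\delta,\qquad\|\nabla^2f_c(Rx^*)-RAP\|\le\delta, \tag{3.13}$$

*then $x^*$ is a regular saddle, and Algorithm 1 converges R-linearly to $x^*$ from a nonempty open set of starting points. In particular, this holds for the quadratic problem (2.5).*

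*Proof.* 1. Take $\alpha=1$ and use the objects of Lemmas 3.6 and 3.7. Let $\delta_1,\delta_2>0$ be small numbers to be chosen below. Since $A$ is nonsingular, Lemma 2.2 shows that, for sufficiently small $\delta$, every $x^*$ satisfying (3.13) is a regular saddle with a neighborhood $U$ on which

$$\|\nabla f(\Phi_s(x))-Q_s\nabla f(x)\|\le\delta_2\|\nabla f(x)\|,\qquad\|x-x^*\|\le2\|A^{-1}\|\,\|\nabla f(x)\|. \tag{3.14}$$

We take $U$ so small that Lemma 2.2 applies on it. Choose a ball $U'\subset U$ about $x^*$ that $C$, $\Phi_0$, and $\Phi_1$ map into $U$.

2. In this proof $k$ counts blocks. Consider the auxiliary iteration $x_{k+1}=\Phi_{w_k}(x_k)$, in which $w_k=1$ exactly when $\|Rg_k\|\ge\kappa\|g_k\|$. Write $g_k=VX_k+g_k^\perp$, with $g_k^\perp$ orthogonal to $\operatorname{range}V$. Start from any $x_0$ sufficiently near $x^*$ for which

$$X_0\in\mathcal O,\qquad\|g_0^\perp\|<\delta_1\|X_0\|.$$

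These points form a nonempty open set, because $\nabla f$ is a local diffeomorphism at $x^*$.

We show by induction that $x_k\in U'$, that $\|g_k^\perp\|\le\delta_1\|X_k\|$, and that (3.8) holds at all earlier indices. Assume this at $k$. Lemma 3.6 gives $0<\|X_k\|\le Y|u_\emptyset(X_k)|$. By Lemma 3.7 and (3.14),

$$\begin{aligned}X_{k+1}&=\tilde L_{w_k}X_k+O(\delta_1+\delta_2)\|X_k\|,\\ \varrho^{-1}\big(\|Rg_k\|^2-\kappa^2\|g_k\|^2\big)&=X_k^\top\tilde NX_k+O(\delta_1)\|X_k\|^2,\\ \|g_{k+1}^\perp\|&=O(\delta_2)\|X_k\|.\end{aligned}$$

The last line uses $\operatorname{range}Q_s\subset\operatorname{range}V$. The implied constants depend only on $A$, $P$, $V$, and $\varrho$.

For small $\delta_1$ and $\delta_2$, the first two lines give (3.8) at index $k$. Together with $\eta Y\le\frac12$ and property 4 of Lemma 3.7, they also give

$$\tfrac12|u_\emptyset(X_k)|\le|u_\emptyset(X_{k+1})|\le(1-\omega/2)|u_\emptyset(X_k)|. \tag{3.15}$$

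In particular, $\|X_{k+1}\|\ge\|X_k\|/(2Y)$. If $\delta_2$ is small enough relative to $\delta_1$, the third line now gives $\|g_{k+1}^\perp\|\le\delta_1\|X_{k+1}\|$. By Lemma 3.6 and (3.15),

$$\|g_{k+1}\|\le(\|V\|+\delta_1)\,Y(1-\omega/2)^{k+1}\|X_0\|.$$

Since $x_{k+1}\in U$, the second inequality in (3.14) places $x_{k+1}$ in $U'$, provided $x_0$ is sufficiently near $x^*$. This completes the induction and proves R-linear convergence of the auxiliary iteration.

3. By Lemma 3.6 the itinerary is admissible. Hence rule (c) never prevents a recursive step that the auxiliary iteration takes. By Lemma 2.2, each recursive step of Algorithm 1 is followed by a direct step. The auxiliary iteration is therefore the run of Algorithm 1. □

Theorems 3.3 and 3.8 together give the following characterization.

COROLLARY 3.9. *Let Assumption 3.4 hold, and let $\lambda_1,\dots,\lambda_p<0$ satisfy $D\ne\theta_\nu$. For all sufficiently fine $P$, there is a quadratic problem with these negative eigenvalues whose saddle attracts a set of positive measure if and only if $D<\theta_\nu$.*

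*Remark* 3.10. The attraction is not caused by singular step maps. If the fine Hessian is $(1-t)A$ and the coarse Hessian is $RAP$, then (3.13) holds for small $t>0$, and both matrices in (2.3) are invertible. Nor does it require an objective that is unbounded below. Adding $t\|x-x^*\|^4$ to the function $f$ in (2.5), with $f_c=f\circ P$, also preserves (3.13) for small $t$. The resulting polynomial satisfies the level set and Lipschitz hypotheses of [16, Assumption 3.13].

## 4. Practical issues.

### 4.1. More than two levels.

Corollary 3.9 holds for any number of levels, provided the coarse objectives are the successive Galerkin restrictions of $f$ and the direct directions below the finest level are Newton directions.

To see this, we check by induction on the level that every coarse call returns the exact minimizer of its model, which is a strictly convex quadratic. A Newton step does so at once. If the first step is recursive, it minimizes the model over a subspace and annihilates the restricted gradient. The second step is then a Newton step, and it is permitted because $K\ge2$. In each case the decrease is exactly half the linear prediction, so unit steps are accepted. The finest iterates are therefore those of the two-level method.

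### 4.2. Positive tolerances.

Let $0<\epsilon_c<\epsilon$. On a quadratic problem, the run agrees with the run for zero tolerances until it either stops or reaches an iterate with

$$\kappa\|g\|\le\|Rg\|<\epsilon. \tag{4.1}$$

Rule (b) then suppresses recursion, and one might hope that the iterates escape. For the quadratic problems of Theorem 3.8 they do not, if $\zeta$ is small enough.

Indeed, let $\epsilon\le\kappa\|g_0\|$. An iterate satisfying (4.1) then follows a direct step, so $g=E\Delta X$ with $\|X\|\le Y|u_\emptyset|$. Fix $j_0$ with $(1-\omega)^{j_0}<\kappa/2$. After $j\le j_0$ further direct steps, the gradient is $g^{(j)}=E\Sigma^j\Delta X$. Uniformly in $X$, as $\zeta\to0$,

$$\|g^{(j)}\|=|u_\emptyset|(1-\omega)^j(1+o(1)),\qquad\|Rg^{(j)}\|=|u_\emptyset|(1-\omega)^j(\kappa+o(1)).$$

So rule (b) remains in force, and $\|g^{(j_0)}\|<\|Rg^{(0)}\|<\epsilon$. The method terminates within distance $\|A^{-1}\|\epsilon$ of the saddle.

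### 4.3. Restoring saddle avoidance.

The first-order theory of [16] needs no forced direct steps. Corollary 3.9 measures their effect on second-order behavior: $\theta_1=2$, $\theta_2=(1+\sqrt5)/2$, and $\theta_\nu-1\sim(\log\nu)/\nu$. No fixed $\nu$ excludes all saddles.

Two simple changes remove the threshold. One is to let $\nu$ tend to infinity during the run, however slowly, while $K$ stays fixed. An itinerary near a regular saddle is then eventually admissible for every value of $\nu$. The other is to follow a predetermined schedule of blocks, consulting the test only at a fixed set of block indices of density zero. The number of itineraries then grows subexponentially. In both cases Lemma 3.2 applies whenever $D>1$. With a countable union over initial segments, all three parts of Theorem 3.3 then hold with $1$ in place of $\theta_\nu$.

## 5. An explicit example.

The problems of Theorem 3.8 are large, and the open sets that we exhibit may be thin. With weaker negative curvature and a specially chosen prolongation, four variables suffice and the basin is wide. We use the values $\kappa=0.1$ and $\nu=5$ from the experiments in [16], and the quadratic problem with $\alpha=1$ and

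$$A=\operatorname{diag}(10^{-2},-10^{-4},1,1),\qquad P=\begin{pmatrix}0.08&0\\0&2\\0.008&0\\-0.008&0.04\end{pmatrix}. \tag{5.1}$$

THEOREM 5.1. *For problem (5.1), Algorithm 1 converges to the saddle $x^*$ whenever $e=x_0-x^*$ satisfies*

$$0<e_2/e_1<3.4,\qquad\|(e_1,e_2)\|<50\,\|(e_3,e_4)\|. \tag{5.2}$$

*This cone contains more than 40% of the unit sphere. For any tolerances $0<\epsilon_c<\epsilon$, the method started in this cone terminates within distance $10^4\epsilon$ of $x^*$.*

*Proof.* 1. At the starting point,

$$\|Rg\|\le0.0008\,\|(e_1,e_2)\|+0.042\,\|(e_3,e_4)\|<0.1\,\|(e_3,e_4)\|\le\kappa\|g\|,$$

so the first step is direct.

2. For a general iterate, put $e=x-x^*$, $q=(e_1/10,e_2/100,e_3,e_4)$, and $t=q_2/q_1$. Then $f=\frac12(q_1^2-q_2^2+q_3^2+q_4^2)$. In these coordinates the coarse space is spanned by $(1,0,1,-1)$ and $(0,1,0,2)$, and the Hessian in that basis is $\left(\begin{smallmatrix}3&-2\\-2&3\end{smallmatrix}\right)\succ0$.

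A direct step maps $q$ to $(0.99q_1,1.0001q_2,0,0)$, so it multiplies $t$ by a factor between $1$ and $1.0103$. At a point with $q_3=q_4=0$,

$$\|Rg\|^2=10^{-6}q_1^2(64+400t^2),\qquad\kappa^2\|g\|^2=10^{-6}q_1^2(100+t^2). \tag{5.3}$$

Rule (a) therefore applies at such a point exactly when $|t|<t_*:=6/\sqrt{399}\in(0.3,0.301)$. A recursive step from such a point gives

$$q_1\leftarrow\tfrac25(1+t)q_1,\qquad t\leftarrow\frac{4t-1}{1+t}. \tag{5.4}$$

3. We claim that $0<t<0.35$ throughout. Initially $0<t<0.34$, so the claim holds after the first step. Each later step is of one of three kinds.

- A recursive step follows a direct step, so it starts with $q_3=q_4=0$ and $t\in[t_*,0.35)$. By (5.4) it ends with $t\in(0,0.3)$.
- A direct step that starts with $t<t_*$ ends with $t<0.31$.
- Any other direct step is among the five that follow a recursive step. It ends with $t<0.3\cdot1.0103^5<0.32$.

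This proves the claim. Every step thus multiplies $q_1$ by a positive number at most $0.99$. After the first step, $q_3$ and $q_4$ are $O(|q_1|)$. Hence $x_k\to x^*$.

4. For a standard Gaussian vector $e$, the two events in (5.2) are independent. Their joint probability is

$$\frac{\arctan3.4}{\pi}\cdot\frac{2500}{2501}>0.408.$$

5. With positive tolerances, suppose that (4.1) is reached. At that iterate $q_3=q_4=0$, and the two nonzero gradient components are smaller in absolute value than $10\epsilon$ and $0.35\epsilon$. After $j$ further direct steps, the factor $64+400t^2$ in (5.3) is replaced by

$$64\cdot0.99^{2j}+400t^2\cdot1.0001^{2j}.$$

This expression is convex in $j$. Since $0.99^{300}<0.05$ and $1.0001^{300}<1.031$, it is smaller at $j=300$ than at $j=0$. So rule (b) remains in force for 300 steps. By then $\|g\|^2<(0.5^2+0.37^2)\epsilon^2<\epsilon^2$, and the method has stopped. At termination, $\|x-x^*\|\le\|A^{-1}\|\epsilon=10^4\epsilon$. □

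Gradient descent alone converges to this saddle only when $e_2=0$. Every step of the multigrid method decreases $f$, every coarse problem is solved exactly, and no line search backtracks. The attraction comes from the times at which the test chooses to recurse.

## 6. Discussion.

For line search multigrid with gradient steps on the fine level and Newton steps on the coarse level, the first-order guarantee of [16] can be supplemented by the bound $D\le\theta_\nu$ at regular limit points. This holds for almost every starting point under the conditions of Theorem 3.3. No negative spectrum with $D<\theta_\nu$ can be excluded, even with exact coarse models and standard interpolation.

We have not decided the case $D=\theta_\nu$. Our results do not cover quasi-Newton direct directions, or saddles near which the line searches keep backtracking. The Hessians in Theorem 3.8 are constructed for the purpose, and we do not know whether the discretization of a fixed elliptic energy can attain the threshold.
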